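# Exact rank of face and interior moment matrices arising from Dirichlet-weighted histopolation on simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of a polynomial of degree $r$ on a $d$-simplex, $d\ge2$, from all its face moments of degree at most $k$ and all its interior moments of degree at most $\ell$, taken with respect to a Dirichlet density. We give a closed formula for the rank of the moment matrix for all $0\le k<r$ and $-1\le\ell<r$. The rank does not depend on the Dirichlet parameters, and it can be smaller than both the number of rows and the number of columns. From the formula we determine exactly when these data identify the polynomial, and we list all cases in which they are unisolvent. Apart from the linear Crouzeix–Raviart element, the list consists of three infinite families on triangles and one cubic scheme in dimension four. We also give, in every degree and dimension, an explicit smallest set of interior moments that determines the polynomial together with the face moments. The proof removes the density by a diagonal change of basis and then constructs one basis adapted to both kinds of moments.

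## 1 Introduction

Many reconstruction and discretization methods are assembled from small local matrices whose entries are integrals over a cell and over its faces. The rank of such a matrix is its most basic invariant. It decides whether the data determine the local approximant, how many compatibility conditions they must satisfy, and whether any stability constant can be positive.

In histopolation on simplicial meshes, the data are weighted moments on a simplex and on its faces of codimension one. Guessab and Nudo [12] analyzed a quadratic scheme which uses the average and one selected quadratic moment on each face, together with selected interior moments. They proved unisolvence for Dirichlet and affine densities, with suitably chosen test functions, and left higher degrees for future work. Later work treats weighted histopolation of arbitrary degree on an interval [13]. On a simplex, the natural data in higher degree are all face moments up to a degree $k$ and all interior moments up to a degree $\ell$, since these require no choice of test spaces. The question is how much of a polynomial of degree $r$ they see. Counting does not answer it. On a tetrahedron, for example, the $168$ moments with $(k,\ell)=(5,6)$ do not determine the $165$ coefficients of a polynomial of degree $8$.

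For the constant density, particular cases are known from finite element theory. The case $r=1$ is the Crouzeix–Raviart element [6]. On triangles, the independence of the edge moments and the role of the parity of the degree are classical [16, 8, 5, 19]. In any dimension, Gopalakrishnan and Qiu [11] used bubble functions to show that the moments are independent when $r=k+d$ and $\ell=k-1$; see also [9]. On tetrahedra, Ciarlet, Dunkl and Sauter [4] constructed polynomials of degree $r$ whose face moments of degree $r-1$ vanish, using symmetric orthogonal polynomials on triangles. Bohne, Ciarlet and Sauter [2] found an obstruction to face degrees of freedom for higher-order Crouzeix–Raviart elements when $d\ge3$. We are not aware of a formula for the rank in general, or of a classification of the unisolvent cases.

We obtain the following results for every $d\ge2$ and every Dirichlet density, including the constant one.

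- **Closed formula for the rank.** For $0\le k<r$ and $-1\le\ell<r$, the nullity of the moment matrix is read off from one coefficient of an explicit rational function (Theorem 1).
- **Exact range of unique reconstruction.** In the same range, the data determine the polynomial precisely in three explicitly described situations (Theorem 2). These are also the only situations in which a local reconstruction can satisfy the standard error bound of order $r+1$ (Corollary 1).
- **Classification of the unisolvent schemes.** We list all $(d,r,k,\ell)$ with $k\ge0$ for which the moments are unisolvent (Theorem 3). For $d=3$ and for $d\ge5$, only the linear Crouzeix–Raviart element remains.
- **Explicit interior spaces.** We construct a basis of the polynomials of degree at most $r$ whose face moments of degree at most $k<r$ vanish (Theorem 4). It provides a smallest set of interior moments that completes the face data.

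The proofs use several known tools. The correspondence between orthogonal polynomials on a simplex and translation-invariant forms, which underlies Lemma 1, appears in [17] and, in terms of Bernstein coefficients, in [20]. We also use the descent basis of Garsia and Stanton [10], determinants of multi-Schur type [15], and the $\mathfrak{sl}_2$ argument for the Lefschetz property [18]. The main new step is a basis that is compatible with the face and interior conditions at the same time.

Section 2 turns the moment conditions into degree bounds. Section 3 constructs the adapted basis, and Section 4 derives the rank formula. Section 5 treats uniqueness and unisolvence. Section 6 contains the explicit interior spaces and some examples.

## 2 General strategy for weighted histopolation of arbitrary degree

Let $S_d\subset\mathbb R^d$, $d\ge2$, be a nondegenerate simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$ and faces $F_j=\{\lambda_j=0\}$. Put $N=d+1$. We write $\mathbb P_r$ for the polynomials of total degree at most $r$, with $\mathbb P_r=\{0\}$ for $r<0$.

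Fix $\alpha_0,\dots,\alpha_d>0$. Let $\Omega$ be the probability density on $S_d$ proportional to $\prod_i\lambda_i^{\alpha_i-1}$, and let $\omega_j$ be the probability density on $F_j$ proportional to $\prod_{i\ne j}\lambda_i^{\alpha_i-1}$. With $(z)_s=z(z+1)\cdots(z+s-1)$ and $(\alpha)_\beta=\prod_i(\alpha_i)_{\beta_i}$, the Dirichlet integral reads
$$\int_{S_d}\lambda^\beta\,\Omega=\frac{(\alpha)_\beta}{(|\alpha|)_{|\beta|}}.\tag{1}$$

We consider on $\mathbb P_r(S_d)$ the following linear functionals.

- *Face moments:* $u\mapsto\int_{F_j}u\,\varphi\,\omega_j$, where $\varphi$ runs through a basis of $\mathbb P_k(F_j)$ and $j=0,\dots,d$.
- *Interior moments:* $u\mapsto\int_{S_d}u\,\rho\,\Omega$, where $\rho$ runs through a basis of $\mathbb P_\ell(S_d)$.

Let $H=H(r,k,\ell)$ be their matrix in a basis of $\mathbb P_r(S_d)$, and let $Z=Z(r,k,\ell)\subset\mathbb P_r(S_d)$ be their common kernel. Thus
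$$\operatorname{rank}H=\binom{r+d}{d}-\dim Z .$$
The value $\ell=-1$ means that there are no interior moments. If $\ell\ge r$, the interior moments alone determine $u$. If $k\ge r$, the face moments determine its trace. Unless stated otherwise, we therefore assume
$$0\le k<r,\qquad -1\le \ell<r,\qquad\text{and we set}\qquad m=r-k,\quad n=r-\ell .$$

Let $\mathbb H_r$ be the space of forms of degree $r$ in $x_0,\dots,x_d$. Define the isomorphism
$$T:\mathbb P_r(S_d)\to\mathbb H_r,\qquad T\lambda^\beta=(\alpha)_\beta\,x^\beta\quad(|\beta|=r),$$
and put $D=\sum_i\partial/\partial x_i$ and $D_j=\sum_{i\ne j}\partial/\partial x_i$.

**Lemma 1.** *Let $u\in\mathbb P_r(S_d)$ and $Q=Tu$. The interior moments of $u$ vanish if and only if $D^nQ=0$. Its moments on $F_j$ vanish if and only if $D_j^m\big(Q|_{x_j=0}\big)=0$.*

*Proof.* The first claim is trivial for $\ell=-1$, so let $\ell\ge0$. Write $Q=\sum_\beta c_\beta x^\beta$. By (1),
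$$\int_{S_d}u\,\lambda^\gamma\,\Omega=\frac1{(|\alpha|)_{r+|\gamma|}}\sum_\beta c_\beta\,(\alpha+\beta)_\gamma .$$
The functions $\beta\mapsto(\alpha+\beta)_\gamma$ with $|\gamma|\le\ell$ form a basis of the polynomials of degree at most $\ell$ in $\beta$. So do the falling factorials $\prod_i\beta_i(\beta_i-1)\cdots(\beta_i-\gamma_i+1)$. Hence the interior moments vanish if and only if
$$\partial^\gamma Q(1,\dots,1)=0\qquad\text{for all }|\gamma|\le\ell .$$
By Euler's identity it suffices to require this for $|\gamma|=\ell$. For such $\gamma$ we have $\partial^\gamma D^nQ=n!\,\partial^\gamma Q(1,\dots,1)$. Since $D^nQ$ is a form of degree $\ell$, the first claim follows.

Under $T$, restriction to $F_j$ corresponds to setting $x_j=0$. The second claim is therefore the first one, applied to the simplex $F_j$. $\square$

The density has now disappeared. We next introduce one more variable. Let $\mathcal R=\mathbb R[a_0,\dots,a_d,y]$ and
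$$\partial=\frac{\partial}{\partial y}+\sum_{i=0}^d\frac{\partial}{\partial a_i}.$$
Define the *level* of $U\in\mathcal R$ by
$$\operatorname{lev}U=\max_{0\le j\le d}\ \deg_{a_j}\big(U|_{y=a_j}\big),$$
where $\deg0=-\infty$. Clearly $\operatorname{lev}(UV)\le\operatorname{lev}U+\operatorname{lev}V$. Also $\operatorname{lev}\partial U\le\operatorname{lev}U$, because $\partial$ commutes with the substitution $y=a_j$. The polynomials of level $-\infty$ are the multiples of $\Theta=\prod_i(a_i-y)$.

For $m,n\ge1$, the space
$$K_{m,n}=\{U\in\mathcal R:\ \operatorname{lev}U<m,\ \deg_yU<n\}$$
is graded by total degree and is mapped into itself by $\partial$. If $\mathcal B_\mu$ denotes the polynomials in $a=(a_0,\dots,a_d)$ of degree at most $\mu$ in each variable, then $K_{m,1}=\mathcal B_{m-1}$.

**Lemma 2.** *The map $u\mapsto U=(Tu)(a_0-y,\dots,a_d-y)$ is an isomorphism from $\mathbb P_r(S_d)$ onto the forms of degree $r$ in $\ker\partial$. The interior moments of $u$ vanish if and only if $\deg_yU<n$. Its moments on $F_j$ vanish if and only if $\deg_{a_j}(U|_{y=a_j})<m$. In particular, $Z$ is isomorphic to the component of degree $r$ of $K_{m,n}\cap\ker\partial$.*

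*Proof.* The kernel of $\partial$ consists of the polynomials in the differences $x_i=a_i-y$. Differentiation of $U$ in $y$ corresponds to $-D$. The polynomial $U|_{y=a_j}$ is $(Tu)|_{x_j=0}$ evaluated at $x_i=a_i-a_j$, and its differentiation in $a_j$ corresponds to $-D_j$. Now apply Lemma 1. $\square$

## 3 A basis adapted to the face and interior conditions

We first describe $K_{m,n}$ without imposing $\partial U=0$.

Let $\Lambda$ be the ring of symmetric polynomials in $a$, and let $\Lambda'$ be the ring of symmetric polynomials in $d$ further variables $b=(b_1,\dots,b_d)$. We write $h_i$ for the complete symmetric polynomials, with $h_i=0$ for $i<0$, and $s_\nu$ for the Schur polynomials. They are evaluated at $a$ unless $b$ is displayed.

We recall the following facts from [14, Ch. I]. The $s_\nu$ with $\nu=(\nu_1\ge\dots\ge\nu_N\ge0)$ form a basis of $\Lambda$, and
$$s_\nu=\det\big(h_{\nu_i-i+j}\big)_{i,j=1}^N=\frac{\det\big(a_{j-1}^{\nu_i+N-i}\big)_{i,j=1}^N}{\det\big(a_{j-1}^{N-i}\big)_{i,j=1}^N}.\tag{2}$$
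The degree of $s_\nu$ in each variable is $\nu_1$. The first formula in (2) also holds in the variables $b$, and the $s_\kappa(b)$ with at most $d$ nonzero parts form a basis of $\Lambda'$.

### 3.1 The symmetric case

Define $\pi:\Lambda[y]\to\Lambda'[y]$ by substituting $(y,b_1,\dots,b_d)$ for $a$. By symmetry,
$$\operatorname{lev}G=\deg_y\pi G\qquad\text{for }G\in\Lambda[y].$$
The generating function $\sum_ih_iz^i=\prod_i(1-za_i)^{-1}$ gives
$$\pi h_i=\sum_{t\ge0}y^th_{i-t}(b),\qquad \pi(h_i-yh_{i-1})=h_i(b).\tag{3}$$

For $0\le p\le d$ and a partition $\nu$ as above, let $G_{p,\nu}\in\Lambda[y]$ be the determinant of the $N\times N$ matrix with entries
$$\begin{cases}h_{\nu_i+1-i+j}-y\,h_{\nu_i-i+j},& i\le p,\\[2pt] h_{\nu_i-i+j},& i>p.\end{cases}$$
It is homogeneous of degree $|\nu|+p$.

**Lemma 3.** *The coefficient of $y^p$ in $G_{p,\nu}$ is $(-1)^ps_\nu$, and the $G_{p,\nu}$ form a basis of $\{G\in\Lambda[y]:\deg_yG\le d\}$. For every linear combination $G=\sum c_{p,\nu}G_{p,\nu}$,*
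$$\deg_yG=\max\{p:\ c_{p,\nu}\ne0\},\qquad \operatorname{lev}G=\max\{\nu_{p+1}:\ c_{p,\nu}\ne0\}.$$

*Proof.* Only the first $p$ rows contain $y$, and they are linear in $y$. By (2), $G_{p,\nu}$ has degree $p$ in $y$ and leading coefficient $(-1)^ps_\nu$. This proves the basis property and the formula for $\deg_y G$.

Now apply $\pi$. By (3), the entries become $h_{\nu_i+1-i+j}(b)$ for $i\le p$, and $\sum_{t\ge0}y^th_{\nu_i-t-i+j}(b)$ for $i>p$. For $i=p+1,\dots,N-1$, in this order, subtract from row $i$ the next row multiplied by $y^{\nu_i-\nu_{i+1}+1}$. With $\nu_{N+1}=0$, every row $i>p$, including the last one, then has entries
$$\sum_{t=0}^{\nu_i-\nu_{i+1}}y^t\,h_{\nu_i-t-i+j}(b).$$
Hence $\deg_y\pi G_{p,\nu}\le\sum_{i>p}(\nu_i-\nu_{i+1})=\nu_{p+1}$. By (2), the coefficient of $y^{\nu_{p+1}}$ is $s_\kappa(b)$, where
$$\kappa=(\nu_1+1,\dots,\nu_p+1,\nu_{p+2},\dots,\nu_N,0).$$
This partition has at most $d$ nonzero parts, so $s_\kappa(b)\ne0$.

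The pair $(\nu_{p+1},\kappa)$ determines $(p,\nu)$, because $p$ is the number of parts of $\kappa$ that exceed $\nu_{p+1}$. The leading terms $y^{\nu_{p+1}}s_\kappa(b)$ are therefore linearly independent. They cannot cancel in $\pi G$, which proves the formula for $\operatorname{lev}G$. $\square$

### 3.2 Reduction to the symmetric case

For a permutation $w=w_1\cdots w_N$ of $\{0,\dots,d\}$, a *descent* is an index $i$ with $w_i>w_{i+1}$. Let $\operatorname{des}w$ be the number of descents and $\operatorname{maj}w$ their sum. The descent monomial
$$a^w=\prod_{i\text{ descent of }w}a_{w_1}\cdots a_{w_i}$$
has total degree $\operatorname{maj}w$ and lies in $\mathcal B_{\operatorname{des}w}$.

By the theorem of Garsia and Stanton [10] (see also [1, Cor. 3.6]), these $N!$ monomials form a basis of $\mathbb R[a]$ as a free $\Lambda$-module. It follows that
$$\{a^ws_\nu:\ \operatorname{des}w+\nu_1\le\mu\}\quad\text{is a basis of }\mathcal B_\mu.\tag{4}$$
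Indeed, these polynomials are independent and lie in $\mathcal B_\mu$. Their number is $\sum_w\binom{\mu-\operatorname{des}w+N}{N}=(\mu+1)^N$, by Worpitzky's identity.

**Lemma 4.** *If $U=\sum_wa^wU_w$ with $U_w\in\Lambda[y]$, then*
$$\operatorname{lev}U=\max_w\,(\operatorname{des}w+\operatorname{lev}U_w).$$

*Proof.* Let $E=\bigoplus_{j=0}^d\mathbb R[a_i:i\ne j]$. We let $g\in\Lambda'$ act on the $j$-th summand as multiplication by $g\big((a_i)_{i\ne j}\big)$. Then $E$ is a free $\Lambda'$-module of rank $N\cdot d!=N!$. Let $e_w\in E$ be the element whose $j$-th component is the coefficient of $a_j^{\operatorname{des}w}$ in $a^w$.

We claim that the $e_w$ generate $E$. Fix $j$ and a monomial $M$ in the variables $a_i$, $i\ne j$, and choose $\mu>\deg M$. By (4),
$$a_j^\mu M=\sum_{\operatorname{des}w+\nu_1\le\mu}c_{w,\nu}\,a^ws_\nu .$$
For each $i=0,\dots,d$, take the coefficient of $a_i^\mu$, and regard these $N$ coefficients as an element of $E$. The left-hand side gives $M$ in the $j$-th summand and zero in the others. The term $a^ws_\nu$ gives $g\,e_w$, where $g\in\Lambda'$ is the coefficient of $y^{\mu-\operatorname{des}w}$ in $\pi s_\nu$. This proves the claim. Since $N!$ generators of a free module of rank $N!$ form a basis, the $e_w$ are independent over $\Lambda'$.

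Let $L$ be the maximum in the statement. Clearly $\operatorname{lev}U\le L$, so we may assume that $L$ is finite. Let $g_w\in\Lambda'$ be the coefficient of $y^{L-\operatorname{des}w}$ in $\pi U_w$. Not all $g_w$ vanish. The coefficients of $a_j^L$ in $U|_{y=a_j}$, for $j=0,\dots,d$, form the element $\sum_wg_we_w$, which is nonzero. Hence $\operatorname{lev}U=L$. $\square$

**Proposition 1.** *For $m\ge1$ and $1\le n\le N$, a basis of $K_{m,n}$ is given by*
$$a^wG_{p,\nu},\qquad p<n,\qquad \operatorname{des}w+\nu_{p+1}<m .$$

*Proof.* Every $U\in\mathcal R$ has a unique expansion $\sum_wa^wU_w$ with $U_w\in\Lambda[y]$, and $\deg_yU=\max_w\deg_yU_w$. Apply Lemma 4 to $U$ and Lemma 3 to each $U_w$. $\square$

### 3.3 The generating function

Put $(z;q)_p=\prod_{i=0}^{p-1}(1-zq^i)$. Let $[s]=1+q+\dots+q^{s-1}$ for $s\ge1$, and $[s]=0$ for $s\le0$. Write $\binom{s}{i}_q$ for the Gaussian binomial coefficient. For $m\ge1$ and $1\le n\le N$, define
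$$\Phi_{m,n}(q)=\frac{1-q}{(q;q)_{n-1}}\sum_{i=0}^{n-1}(-1)^i\,q^{i(i+3)/2}\binom{n-1}{i}_q\,[m-i]^{d+1}.\tag{5}$$

**Lemma 5.** *For $1\le n\le N$, the Hilbert series of $K_{m,n}$ is $\Phi_{m,n}(q)/(1-q)$.*

*Proof.* Denote this Hilbert series by $\chi_{m,n}(q)$, and let $A=\sum_wt^{\operatorname{des}w}q^{\operatorname{maj}w}$. Counting partitions by their columns gives
$$\sum_\nu t^{\nu_{p+1}}q^{|\nu|}=\frac1{(q;q)_p\prod_{i=p+1}^N(1-tq^i)}=\frac{(tq;q)_p}{(q;q)_p\,(tq;q)_N}.$$
By Proposition 1,
$$\sum_{m\ge1}t^{m-1}\chi_{m,n}=\frac{A}{(t;q)_{N+1}}\sum_{p=0}^{n-1}\frac{q^p\,(tq;q)_p}{(q;q)_p}=\frac{A}{(t;q)_{N+1}}\cdot\frac{(tq^2;q)_{n-1}}{(q;q)_{n-1}},\tag{6}$$
where the last equality follows by induction on $n$.

For $n=1$ we know that $\chi_{m,1}=[m]^N$. Hence
$$\frac{A}{(t;q)_{N+1}}=\sum_{m\ge1}t^{m-1}[m]^N,$$
which is Carlitz's identity [3]. The $q$-binomial theorem gives
$$(tq^2;q)_{n-1}=\sum_{i=0}^{n-1}(-1)^iq^{i(i+3)/2}\binom{n-1}{i}_q t^i .$$
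Insert both expansions in (6) and compare the coefficients of $t^{m-1}$. $\square$

## 4 The rank of the moment matrix

It remains to impose the equation $\partial U=0$. The cases $n\ge2$ and $n=1$ behave differently.

**Lemma 6.** *For $m\ge1$ and $2\le n\le N$, the map $\partial:K_{m,n}\to K_{m,n}$ is surjective.*

*Proof.* If $f$ is a polynomial and $\partial g_{i+1}=g_i$ for all $i\ge0$, then
$$\partial\sum_{i\ge0}(-1)^i(\partial^if)\,g_{i+1}=fg_0,\tag{7}$$
where the sum is finite. Moreover, $\partial$ annihilates the denominator in (2). Differentiating the numerator row by row gives
$$\partial s_\nu=\sum_i(\nu_i+N-i)\,s_{\nu-\varepsilon_i}.\tag{8}$$
Here $\varepsilon_i$ is the $i$-th unit vector, and only the terms for which $\nu-\varepsilon_i$ is a partition are kept.

We prove $K_{m,p+1}\subset\partial K_{m,n}$ by induction on $p=0,\dots,n-1$.

For $p=0$, take
$$g_i=\frac{h_i-yh_{i-1}}{(d)_i},\qquad i\ge0.\tag{9}$$
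Then $g_0=1$. By (8) we have $\partial h_i=(i+d)h_{i-1}$, and therefore $\partial g_{i+1}=g_i$. Each $g_i$ has degree at most one in $y$, and it has level zero by (3). For $f\in K_{m,1}=\mathcal B_{m-1}$, formula (7) thus gives a primitive of $f$ in $K_{m,2}\subset K_{m,n}$.

Now let $p\ge1$. Put $\Lambda_{p,\mu}=\operatorname{span}\{s_\nu:\nu_{p+1}\le\mu\}$. By (8), $\partial s_{\nu+\varepsilon_1}$ equals $(\nu_1+N)s_\nu$ plus a combination of the $s_{\nu+\varepsilon_1-\varepsilon_i}$ with $i>1$. If $\nu_{p+1}\le\mu$, all these partitions satisfy the same bound, because $p+1\ge2$. Induction on $\nu_2+\dots+\nu_N$ shows that
$$\Lambda_{p,\mu}\subset\partial\Lambda_{p,\mu}.$$

Let $L_p\subset\mathbb R[a]$ be the space of coefficients of $y^p$ in elements of $K_{m,p+1}$. By Proposition 1 and Lemma 3, it is spanned by the $a^ws_\nu$ with $\operatorname{des}w+\nu_{p+1}<m$. It contains $\mathcal B_e\,\Lambda_{p,\mu}$ whenever $e+\mu<m$, since $\mathcal B_e\,G_{p,\nu}\subset K_{m,p+1}$ for $\nu_{p+1}\le\mu$. Apply (7) with $f=a^w$, with $g_0=s_\nu$, and with successive primitives of $s_\nu$ chosen in $\Lambda_{p,\nu_{p+1}}$. This shows that $L_p\subset\partial L_p$.

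Consequently, for each $U\in K_{m,p+1}$ there is $V\in K_{m,p+1}$ such that $U$ and $\partial V$ have the same coefficient of $y^p$. Then $U-\partial V\in K_{m,p}$, and the induction hypothesis applies. $\square$

**Lemma 7.** *The map $\partial$ from the component of degree $r$ of $\mathcal B_{m-1}$ to the component of degree $r-1$ is injective if $2r>N(m-1)$, and surjective otherwise.*

*Proof.* The operator $X=\sum_i\big((m-1)a_i-a_i^2\,\partial/\partial a_i\big)$ preserves $\mathcal B_{m-1}$ and raises the degree by one. The commutator $X\partial-\partial X$ acts in degree $r$ as the scalar $2r-N(m-1)$. Thus $\mathcal B_{m-1}$ is a finite-dimensional $\mathfrak{sl}_2$-module with lowering operator $\partial$. In such a module, the lowering operator is injective on each weight space of positive weight. It maps each weight space of nonpositive weight onto the next lower one. $\square$

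We can now compute the rank. The symbol $[q^r]\Phi$ denotes the coefficient of $q^r$ in $\Phi$, and $z_+=\max\{z,0\}$.

**Theorem 1.** *Let $d\ge2$, $0\le k<r$ and $-1\le\ell<r$, and put $m=r-k$ and $n=r-\ell$. For every Dirichlet density,*
$$\dim Z(r,k,\ell)=\Big([q^r]\,\Phi_{m,\min\{n,d+1\}}(q)\Big)_+ +\Big(\dim\mathbb P_{r-d-1}(S_d)-\dim\mathbb P_\ell(S_d)\Big)_+ ,$$
*where $\Phi_{m,n}$ is given by (5). The rank of $H(r,k,\ell)$ is $\binom{r+d}{d}$ minus this number. The coefficient in the first term can be negative only if $n=1$.*

*Proof.* Suppose first that $n\le N$, so that the second term vanishes. By Lemma 2, $\dim Z$ is the nullity of $\partial$ as a map from degree $r$ to degree $r-1$ in $K_{m,n}$. By Lemma 5, the difference of the dimensions of these two components is $[q^r]\Phi_{m,n}$. If $n\ge2$, the map is surjective by Lemma 6, so its nullity equals this difference. If $n=1$, it has maximal rank by Lemma 7, so its nullity is the positive part of this difference.

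Now let $n>N$. Division by $\Theta$ with respect to $y$ gives
$$K_{m,n}=K_{m,N}\ \oplus\ \Theta\cdot\{V\in\mathcal R:\ \deg_yV<n-N\}.$$
Both summands are preserved by $\partial$, since $\partial\Theta=0$. The first contributes $[q^r]\Phi_{m,N}$, as above.

The second contributes the forms $V\in\ker\partial$ of degree $r-N$ with $\deg_yV<n-N$. By the interior part of Lemma 2, applied in degree $r-N$, these correspond to the elements of $\mathbb P_{r-N}(S_d)$ orthogonal to $\mathbb P_\ell(S_d)$. They form a space of dimension $\dim\mathbb P_{r-N}(S_d)-\dim\mathbb P_\ell(S_d)$. $\square$

**Remark 1.** The rank does not depend on $\alpha$. Tuning the Dirichlet parameters, as proposed in [12] for the quadratic scheme, can change the conditioning of $H$, but it cannot remove a rank defect. The number of independent compatibility conditions on the data is the number of rows of $H$ minus its rank, so Theorem 1 determines this number as well.

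## 5 Uniqueness and unisolvence

We shall use the following special cases of (5):
$$\Phi_{m,2}=[m]^N-q^2[m-1]^N,\qquad \Phi_{2,3}=\frac{(1+q)^N-q^2-q^3}{1-q^2},\tag{10}$$
$$\Phi_{1,n}=\prod_{i=2}^{n-1}\frac1{1-q^i}\qquad(2\le n\le N).\tag{11}$$

### 5.1 When the data determine the polynomial

**Theorem 2.** *Let $d\ge2$, $0\le k<r$ and $-1\le\ell<r$. For every Dirichlet density, the face moments of degree at most $k$ and the interior moments of degree at most $\ell$ determine every $u\in\mathbb P_r(S_d)$ if and only if one of the following holds:*

*(a) $\ell=r-1$ and $(d+1)(k+1)>(d-1)r$;*

*(b) $\ell=r-2$ and $(d+1)(k+1)>dr$;*

*(c) $\ell=r-3$, $k=r-1$, and $r$ is odd.*

*Proof.* Let $n=1$. The inequality in (a) is equivalent to $2r>N(m-1)$, and then $Z=\{0\}$ by Lemmas 2 and 7. If $2r\le N(m-1)$, take the first $2r$ terms of the periodic sequence $a_0,\dots,a_d,a_0,\dots$ and group them into consecutive pairs. The product of the $r$ differences of these pairs is a nonzero element of $\mathcal B_{m-1}\cap\ker\partial$. Hence $Z\ne\{0\}$.

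Let $n=2$. The inequality in (b) is equivalent to $r>N(m-1)$. By Theorem 1 and (10),
$$\dim Z=\#\big\{\gamma\in\{0,\dots,m-1\}^N:|\gamma|=r\big\}-\#\big\{\gamma\in\{0,\dots,m-2\}^N:|\gamma|=r-2\big\}.$$
Adding one to each of the first two entries maps the second set injectively into the first. If $r>N(m-1)$, both sets are therefore empty. Otherwise, since $r\ge m$, the first set contains a vector whose third entry is $m-1$. This vector is not in the image, so $\dim Z>0$.

Let $n\ge3$. If $m\ge2$, then $Z$ contains $Z(r,r-2,r-3)$. The numerator of $\Phi_{2,3}$ has nonnegative coefficients and begins with $1+Nq$. All coefficients of $\Phi_{2,3}$ are thus positive, and $Z\ne\{0\}$.

If $m=1$ and $n=3$, then (11) shows that $Z=\{0\}$ exactly for odd $r$. Finally, let $m=1$ and $n\ge4$, so that $r\ge3$. For $d\ge3$, the first term in Theorem 1 is positive by (11), because $r$ is a sum of twos and threes. For $d=2$, the second term is positive. $\square$

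For $f\in C^{r+1}(S_d)$, let $|f|_{r+1}$ be the largest supremum norm of its partial derivatives of order $r+1$.

**Corollary 1.** *Fix $d,r,k,\ell$ as in Theorem 2, and fix $\alpha$. If (a), (b) or (c) holds, there is a linear reconstruction $\Pi f\in\mathbb P_r(S_d)$, depending only on the moments of $f$, such that*
$$\|f-\Pi f\|_{L^\infty(S_d)}\le C\,(\operatorname{diam}S_d)^{r+1}\,|f|_{r+1}\qquad\text{for all }f\in C^{r+1}(S_d).$$
*The constant $C$ depends only on $d,r,k,\ell,\alpha$, and not on the shape of the simplex. In all other cases, no reconstruction from these moments, linear or not, satisfies such a bound.*

*Proof.* Use homogeneous barycentric monomials for all bases. Then $H$ is the same matrix on every simplex. If $Z=\{0\}$, define $\Pi f$ by least squares, that is, by applying $(H^\top H)^{-1}H^\top$ to the moments of $f$. This operator reproduces $\mathbb P_r(S_d)$, and its norm in $L^\infty$ does not depend on the simplex. The estimate follows by subtracting a Taylor polynomial of $f$.

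If $0\ne u\in Z$, then $u$ and $0$ have the same data, while the bound would force both to be reproduced. $\square$

### 5.2 Classification of the unisolvent schemes

**Theorem 3.** *Let $d\ge2$, $r\ge1$, $k\ge0$ and $\ell\ge-1$. For every Dirichlet density, the face moments of degree at most $k$ and the interior moments of degree at most $\ell$ are unisolvent on $\mathbb P_r(S_d)$ if and only if the parameters appear in the following table.*

| $d$ | $(r,k,\ell)$ | range |
|---|---|---|
| any | $(1,\,0,\,-1)$ | |
| $2$ | $(3s+2,\ s,\ 3s+1)$ | $s\ge0$ |
| $2$ | $(3s+1,\ 2s,\ 3s-1)$ | $s\ge1$ |
| $2$ | $(2s+1,\ 2s,\ 2s-2)$ | $s\ge1$ |
| $4$ | $(3,\,1,\,2)$ | |

*Proof.* If $\ell\ge r$, there are too many functionals. If $k\ge r$, the moments on $F_0$ and those on $F_1$ both determine the value at a common vertex, so they are dependent. We may thus assume $k,\ell<r$. Unisolvence then means that one of (a), (b), (c) holds and that $H$ is square, that is,
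$$(d+1)\binom{k+d-1}{d-1}=\sum_{s=\ell+1}^r\binom{s+d-1}{d-1}.\tag{12}$$

For $d=2$, condition (12) says that $3(k+1)$ equals $r+1$, $2r+1$ or $3r$, according as $n=1,2,3$. In the first two cases, the inequalities in (a) and (b) follow from (12). In case (c), condition (12) is automatic. This gives the three families, together with $(1,0,-1)$. From now on, let $d\ge3$.

*Case (a).* We first show that unisolvence forces $k<m$. By Lemma 2, the polynomials with zero interior moments correspond to the forms $U(a)$ of degree $r$ with $\partial U=0$. The moments on $F_j$ vanish exactly when $\deg_{a_j}U<m$.

Consider on this space the coefficient of $a_0^ma_1^k$. It is a nonzero functional, as $(a_0-a_1)^r$ shows. If $k\ge m$, it vanishes on the common kernel of the moments on $F_0$, and also on that of the moments on $F_1$. It is then a linear combination of each of these two families, so the rows of $H$ are dependent.

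Hence $k\le m-1$. The inequality in (a) reads $(d-1)m\le2k+d$, and the two together give $(d-3)m\le d-2$. Three possibilities remain.

- If $m=1$, then $k=0$, and (12) reads $d+1=d$, which is false.
- If $d=3$, then $m=k+1$, and (12) reads $2(k+1)(k+2)=(2k+3)(k+1)$, which is false.
- If $d=4$ and $m=2$, then $k=1$. Both sides of (12) equal $20$ and (a) holds. This is the scheme $(3,1,2)$.

*Case (b).* The inequality in (b) reads $k\ge d(m-1)$. After division by $\binom{k+d-1}{d-1}$, condition (12) becomes
$$d+1=R_m+R_{m-1},\qquad R_s=\prod_{i=1}^{d-1}\Big(1+\frac{s}{k+i}\Big).$$
For $m=1$, the right-hand side is $(k+d)/(k+1)+1$. It equals $d+1$ only for $k=0$, which gives $(1,0,-1)$.

For $m\ge2$ and $1\le i\le d-1$, we have $m/(k+i)\le2/(d+i)$ and $(m-1)/(k+i)<1/d$. Therefore
$$R_m+R_{m-1}<\frac{2d(2d+1)}{(d+1)(d+2)}+\Big(1+\frac1d\Big)^{d-1}.$$
For $d=3,4,5$, the right-hand side is less than $3.9$, $4.4$ and $4.7$, respectively. For $d\ge6$, it is less than $4+e<7$. It is thus always less than $d+1$, and (12) fails.

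*Case (c).* Here $r\ge3$, and the same division turns (12) into
$$d+1=\frac{r+d-1}{r}+1+\frac{r-1}{r+d-2}.$$
The right-hand side is less than $3+(d-1)/3$, which is at most $d+1$ for $d\ge3$. So (12) fails again. $\square$

**Remark 2.** For the constant density, the first row of the table is the Crouzeix–Raviart element [6], and the fourth is its classical extension to odd degree in the plane [5, 19]. The last row is a cubic element on the $4$-simplex with $20$ face moments and $15$ interior moments. On tetrahedra, no choice of degrees and Dirichlet parameters gives a unisolvent scheme of this type with $r\ge2$. One must either select among the moments, as is done in [12], or use an overdetermined system as in Corollary 1.

## 6 Explicit construction and examples

### 6.1 The interior space in arbitrary degree

In the quadratic scheme of [12], the face data are completed by moments against a space of interior test functions. We now construct a smallest such space for face moments of any degree $k<r$.

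Let $g_2,\dots,g_d$ be given by (9), and put $\sigma=(x_0+\dots+x_d)/d$. For a form $U\in\mathcal R$ of degree $r$, define
$$\rho_U=T^{-1}\big[U(x_0-\sigma,\dots,x_d-\sigma,\,-\sigma)\big]\in\mathbb P_r(S_d).$$

**Theorem 4.** *Let $d\ge2$ and $0\le k<r$. A basis of $\mathbb V=Z(r,k,-1)$ is obtained by joining a basis of $\lambda_0\cdots\lambda_d\,\mathbb P_{r-d-1}(S_d)$ with the polynomials $\rho_U$, where*
$$U=a^w\,y^i\,g_2^{c_2}\cdots g_d^{c_d},\qquad \operatorname{des}w+i<r-k,\qquad \operatorname{maj}w+i+\sum_{s=2}^ds\,c_s=r,$$
*and $i,c_2,\dots,c_d$ are nonnegative integers. The face moments of degree at most $k$, together with the interior moments against this basis, determine every polynomial in $\mathbb P_r(S_d)$. No smaller number of additional linear functionals does so.*

*Proof.* The polynomials $h_1(b),\dots,h_d(b)$ are algebraically independent generators of $\Lambda'$. By (3), the images under $\pi$ of the products $y^ig_1^{c_1}\cdots g_d^{c_d}$ form a basis of $\Lambda'[y]$. By Lemma 4, the polynomials of level less than $m$ are therefore spanned, modulo multiples of $\Theta$, by
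$$a^wy^ig_1^{c_1}\cdots g_d^{c_d},\qquad \operatorname{des}w+i<m .$$

Consider the ring homomorphism
$$JU=U(a_0-g_1,\dots,a_d-g_1,\,y-g_1)=\sum_{s\ge0}\frac{(-g_1)^s}{s!}\,\partial^sU .$$
Since $\partial g_1=1$, it is a degree-preserving projection onto $\ker\partial$, with $Jg_1=0$ and $J\Theta=\Theta$. It does not increase the level, because $\operatorname{lev}g_1=0$. Hence the forms of degree $r$ and level less than $m$ in $\ker\partial$ are spanned by the $JU$, with $U$ as in the statement, together with the multiples of $\Theta$ of degree $r$ in $\ker\partial$.

Under the isomorphism of Lemma 2, $JU$ corresponds to $\rho_U$, as one sees by setting $a=x$ and $y=0$. The multiples of $\Theta$ correspond to $\lambda_0\cdots\lambda_d\,\mathbb P_{r-d-1}(S_d)$. The listed polynomials thus span $\mathbb V$.

The number of admissible $U$ is the coefficient of $t^{m-1}q^r$ in
$$\frac{A}{(1-t)(1-tq)\prod_{s=2}^d(1-q^s)}.$$
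By (6), this is $[q^r]\Phi_{m,N}$. By Theorem 1,
$$\dim\mathbb V=[q^r]\Phi_{m,N}+\dim\mathbb P_{r-d-1}(S_d).$$
For $r<d$, we use here that $K_{m,r+1}$ and $K_{m,N}$ coincide in degrees at most $r$. The spanning set is therefore a basis.

A polynomial with zero face moments lies in $\mathbb V$. If it is also orthogonal to $\mathbb V$ with respect to $\Omega$, it vanishes. Fewer than $\dim\mathbb V$ functionals have a nontrivial common kernel in $\mathbb V$. $\square$

### 6.2 Examples

**Example 1.** Let $r=2$ and $k=1$. The only admissible $U$ is $g_2$. For the constant density, $\rho_U$ is a multiple of
$$2-(d+1)\sum_{i=0}^d\lambda_i^2 .$$
For $d=2$ and $d=3$, these are the nonconforming bubbles of Fortin and Soulie [8] and of Fortin [7].

**Example 2.** Let $d=3$, $k=r-1$ and $\ell=-1$. By (11), the dimension of $Z$ modulo polynomials with zero trace is
$$[q^r]\frac1{(1-q^2)(1-q^3)}=\Big\lfloor\frac r2\Big\rfloor-\Big\lfloor\frac{r-1}3\Big\rfloor .$$
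This is the number of nonconforming functions supported on one tetrahedron that are constructed in [4]. In dimension $d$, the denominator becomes $(1-q^2)\cdots(1-q^d)$.

**Example 3.** On a tetrahedron, Theorem 1 gives the following values.

| $(r,k,\ell)$ | rows | columns | rank |
|---|---|---|---|
| $(2,1,-1)$ | $12$ | $10$ | $9$ |
| $(3,2,0)$ | $25$ | $20$ | $20$ |
| $(5,3,-1)$ | $40$ | $56$ | $39$ |
| $(5,3,3)$ | $60$ | $56$ | $56$ |
| $(6,4,3)$ | $80$ | $84$ | $77$ |
| $(8,5,6)$ | $168$ | $165$ | $164$ |

For instance, the third row uses
$$\Phi_{2,4}=\frac{1+4q+5q^2+3q^3}{(1-q^2)(1-q^3)} .$$
The coefficient of $q^5$ is $13$, and the second term in Theorem 1 is $4$. Hence $\dim Z=17$.

## Conclusions and Future Work

For Dirichlet densities and complete families of face and interior moments, the rank of the histopolation matrix is given by one formula in all degrees and dimensions. The formula settles when the data determine a polynomial and when they are unisolvent. The basis used to prove it also yields explicit interior spaces of minimal dimension.

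The results are algebraic, and the constant in Corollary 1 is not tracked as the degree or the dimension grows. The following questions are not addressed here:

- (i) the singular values of $H$ in the range of Theorem 2;
- (ii) the rank for densities outside the Dirichlet family, where Lemma 1 is not available;
- (iii) the corresponding formula when moments on faces of higher codimension are added.

## References

1. R. M. Adin, F. Brenti, Y. Roichman, Descent representations and multivariate statistics, *Trans. Amer. Math. Soc.* 357 (2005); arXiv:math/0112073.
2. N.-E. Bohne, P. Ciarlet Jr., S. Sauter, Crouzeix–Raviart elements on simplicial meshes in $d$ dimensions, arXiv:2407.04361.
3. L. Carlitz, A combinatorial property of $q$-Eulerian numbers, *Amer. Math. Monthly* 82 (1975).
4. P. Ciarlet Jr., C. F. Dunkl, S. A. Sauter, A family of Crouzeix–Raviart finite elements in 3D, *Anal. Appl.* 16 (2018); arXiv:1703.03224.
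5. M. Crouzeix, R. S. Falk, Nonconforming finite elements for the Stokes problem, *Math. Comp.* 52 (1989).
6. M. Crouzeix, P.-A. Raviart, Conforming and nonconforming finite element methods for solving the stationary Stokes equations I, *RAIRO Sér. Rouge* 7 (1973).
7. M. Fortin, A three-dimensional quadratic nonconforming element, *Numer. Math.* 46 (1985).
8. M. Fortin, M. Soulie, A non-conforming piecewise quadratic finite element on triangles, *Int. J. Numer. Methods Eng.* 19 (1983).
9. T. Führer, N. Heuer, Robust DPG Fortin operators, arXiv:2301.13021.
10. A. M. Garsia, D. Stanton, Group actions on Stanley–Reisner rings and invariants of permutation groups, *Adv. Math.* 51 (1984).
11. J. Gopalakrishnan, W. Qiu, An analysis of the practical DPG method, *Math. Comp.* 83 (2014); arXiv:1107.4293.
12. A. Guessab, F. Nudo, Spectral Schur analysis of structured moment matrices arising from enriched quadratic histopolation on simplicial meshes, arXiv:2601.00301.
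13. A. Guessab, F. Nudo, S. Serra-Capizzano, Exactly diagonal Gram matrices in Jacobi weighted histopolation, arXiv:2608.25714.
14. I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.
15. I. G. Macdonald, *Notes on Schubert Polynomials*, Publications du LaCIM, Montréal, 1991.
16. P.-A. Raviart, J.-M. Thomas, Primal hybrid finite element methods for 2nd order elliptic equations, *Math. Comp.* 31 (1977).
17. H. Rosengren, Multivariable orthogonal polynomials and coupling coefficients for discrete series representations, *SIAM J. Math. Anal.* 30 (1999).
18. R. P. Stanley, Weyl groups, the hard Lefschetz theorem, and the Sperner property, *SIAM J. Algebraic Discrete Methods* 1 (1980).
19. G. Stoyan, Á. Baran, Crouzeix–Velte decompositions for higher-order finite elements, *Comput. Math. Appl.* 51 (2006).
20. S. Waldron, On the Bernstein–Bézier form of Jacobi polynomials on a simplex, *J. Approx. Theory* 140 (2006).
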